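\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\PQ}{\mathcal{P}(Q)}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\q}{\bm{q}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\vv}{\bm{v}}

\title{An Elementary Proof of the Consistency of the Nonparametric, Mixed Effect,
Maximum Likelihood Estimator for Random Parameters in Discrete-Time Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the consistency theorem of Asserian,
Luczak and Rosen for the nonparametric maximum likelihood estimator of the
distribution of random parameters in a discrete-time system. Each observation is
replaced by its likelihood ratio, regarded as a continuous function of the
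parameter. Rounding these functions bounds the error of the estimator by the error
of a histogram, so that consistency follows from the convergence of relative
frequencies. The local envelopes, coverings of the space of measures and empirical
process theorems of earlier proofs are not needed, nor is any integrability
hypothesis. The original statement permits the experimental design to change
arbitrarily between subjects, and in that generality it is shown to be false. It is
proved here for identically distributed subjects, the setting of its original proof,
and for subject-dependent designs under two uniformity conditions, neither of which
can be omitted. The same argument gives the consistency of the finite dimensional
approximations.

\medskip\noindent
\textbf{Keywords} Nonparametric maximum likelihood $\cdot$ Mixed effects model
$\cdot$ Prohorov metric $\cdot$ Existence and consistency $\cdot$ Finite dimensional
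approximation $\cdot$ Transdermal alcohol concentration
\end{abstract}

\section{Introduction}\label{sec:1}

A wearable alcohol biosensor records the ethanol that reaches the surface of the
skin, whereas the quantity of clinical interest is the concentration in the blood or
breath. Asserian, Luczak and Rosen \cite{ALR} relate the two by the diffusion model
\begin{equation}\label{eq:pde}
\begin{gathered}
x_t=q_1x_{\eta\eta}\quad(0<\eta<1),\qquad q_1x_\eta(t,0)=x(t,0),\qquad
q_1x_\eta(t,1)=q_2u(t),\\
x(0,\eta)=0,\qquad y(t)=x(t,0),
\end{gathered}
\end{equation}
whose input $u$ is the breath concentration and whose output $y$ is the transdermal
concentration. The parameter $\q=(q_1,q_2)$ differs from subject to subject. Its
distribution $P_0$ is estimated by maximizing a mixed effects likelihood over all
probability measures on a compact set $Q$, in the manner of Lindsay \cite{Lindsay}
and Mallet \cite{Mallet}. The main result, \cite[Theorem 2]{ALR}, asserts that this
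estimator converges almost surely to $P_0$ in the Prohorov metric under continuity,
identifiability and integrability hypotheses.

In \cite{ALR} the result is deduced from the theorem of Kiefer and Wolfowitz
\cite{KW}, and several other routes are available. The simplest that we know is due
to Pfanzagl \cite{Pf} and is streamlined by Chen \cite[Section 2.3]{Chen}. It needs
no integrability hypothesis, and in \cite{CL} it is applied to nonlinear mixed
effects models. There one proves a strict logarithmic inequality at each
$P\ne P_0$, forms the upper envelope of the densities over a ball about $P$, and
shrinks the ball, using Fatou's lemma to retain the inequality. One then extracts a
finite subcover, applies the strong law to each envelope, and compares $P$ with a
mixture of $P$ and $P_0$. In \cite{vdG}, convexity is used to bound the Hellinger
error by an empirical process, for which a uniform law of large numbers must then be
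supplied; see also \cite{Patilea,vdVW}. Further proofs appear in \cite{Leroux} and,
for exponential mixtures, in \cite{Jewell}.

Our proof rests on one observation. If a data point is represented by its likelihood
ratio, a function $\xi\in C(Q)$, then the only functions that have to be averaged are
$\xi\mapsto(1+\int\xi\,dP)^{-1}$, and \emph{all of them are $1$-Lipschitz}. A single
partition of $C(Q)$ into small cells therefore serves every $P$ at once. One
inequality, \eqref{eq:round} below, replaces the envelopes, the shrinking balls and
the finite subcover.

The other ingredients are known. The comparison with a mixture of $P$ and $P_0$ is
from \cite{Pf}, and \eqref{eq:sample}--\eqref{eq:mean} below are a form of the basic
inequality for convex models \cite{vdG,Patilea}. Rounding is the classical device
behind laws of large numbers in separable spaces \cite{Mourier,Rao}. The convergence
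in total variation of a discrete empirical distribution is standard and is used for
discrete mixtures in \cite{DD}. A normalization like ours occurs in portfolio theory
\cite{AC}. What we have not seen elsewhere is the use of the observation above to
reduce the general mixture problem to a discrete one.

The scope of the theorem requires a comment. The theorem of \cite{KW} concerns
identically distributed observations, but the statement in \cite{ALR} lets the
inputs vary between subjects without restriction. Read that broadly, the statement
is false. We prove it in full for identically distributed subjects, without the
integrability hypothesis, and we prove a corrected version for varying inputs.

The paper is organized as follows. Section \ref{sec:2} recalls the facts about the
Prohorov metric that we use, and Section \ref{sec:3} defines the model and the
estimator. Section \ref{sec:4} contains the whole proof of existence and
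consistency, and the later sections are supplements to it. In Section \ref{sec:5} we
treat subject-dependent designs, and in Section \ref{sec:6} the finite dimensional
approximations. Section \ref{sec:7} returns to \eqref{eq:pde}, and Section
\ref{sec:8} contains concluding remarks.

\section{Prohorov Metric Framework}\label{sec:2}

Let $Q$ be a compact metric space and $\PQ$ the set of Borel probability measures on
it. Let $C(Q)$ be the space of continuous real functions on $Q$ with the supremum
norm $\|\cdot\|$, and $C_+(Q)$ the subset of nonnegative functions. We use three
textbook facts (see, for example, \cite{Dudley}). The Prohorov metric $\rho$
metrizes weak convergence, that is,
\[
\rho(P_k,P)\to0\iff\int_Q\xi\,dP_k\to\int_Q\xi\,dP\quad\text{for every }\xi\in C(Q);
\]
the space $(\PQ,\rho)$ is compact; and $C(Q)$ is separable.

Fix a dense sequence $\xi_1,\xi_2,\dots$ in $C_+(Q)$. For $\epsilon>0$, let the
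\emph{cell} $C_j^\epsilon$ consist of those $\xi\in C_+(Q)$ for which $j$ is the
first index with $\|\xi-\xi_j\|<\epsilon/2$. The cells partition $C_+(Q)$ into Borel
sets of diameter at most $\epsilon$. Empty cells are ignored.

\section{The Mathematical Model}\label{sec:3}

As in \cite{ALR}, subject $i$ is described, for $k=1,\dots,n_i$, by
\begin{align*}
x_{k,i}(\q)&=g_{k-1}(x_{k-1,i}(\q),u_{k-1,i};\q),\qquad x_{0,i}=\phi_{0,i},\\
y_{k,i}(\q)&=h_k(x_{k,i}(\q),\phi_{0,i},u_{k,i};\q),\\
Y_{k,i}&=y_{k,i}(\q_i)+e_{k,i}.
\end{align*}
The parameters $\q_i$ have law $P_0\in\PQ$, the errors $e_{k,i}$ have a continuous
density $\varphi$ with respect to a $\sigma$-finite measure $\mu$, and all of these
variables are independent. Given $\q_i=\q$, the vector $\Y_i=(Y_{k,i})_{k\le n_i}$
is taken to have the $\mu^{n_i}$-density
\[
f_i(\vv;\q)=\prod_{k=1}^{n_i}\varphi(v_k-y_{k,i}(\q)).
\]
Throughout we make the regularity assumption of \cite[Theorem 2]{ALR}:
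\emph{$f_i(\vv;\q)$ is continuous in $\q$ and measurable in $\vv$.} The likelihood
of the first $m$ subjects is
\[
\Lk_m(P)=\prod_{i=1}^mp_{i,P}(\Y_i),\qquad
p_{i,P}(\vv)=\int_Qf_i(\vv;\q)\,dP(\q).
\]
It is continuous in $P$ and measurable in the data. A \emph{maximum likelihood
estimator} $\hat P_m$ is any maximizer of $\Lk_m$ over $\PQ$.

The \emph{design} of subject $i$ consists of $n_i$, $\phi_{0,i}$ and the inputs
$u_{k,i}$. If all subjects have the same design, the $\Y_i$ are identically
distributed. We call $P_0$ \emph{identifiable} if no $P\neq P_0$ gives the
observations the same joint law as $P_0$ does. The identifiability hypothesis of
\cite{ALR} asks that the two laws differ on a box with a corner at the origin. It
implies ours, and for continuous Lebesgue densities the two are equivalent, by
differentiation. The remaining hypothesis of \cite{ALR}, which we shall not need, is
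that for every $P$
\begin{equation}\label{eq:KW}
\lim_{\epsilon\downarrow0}E\Big[\log\sup_{\rho(\tilde P,P)<\epsilon}
\frac{p_{i,\tilde P}(\Y_i)}{p_{i,P_0}(\Y_i)}\Big]^+<\infty .
\end{equation}

\section{Existence and Consistency of the Maximum Likelihood Estimator}\label{sec:4}

Maximizers exist because $\Lk_m$ is continuous and $\PQ$ is compact. For
completeness we first show that one can be chosen measurably
\cite[Theorem 1]{ALR}, by the usual method of successive refinement
(cf.\ \cite{KRN}). The consistency proof does not depend on this choice.

\begin{theorem}\label{thm:exist}
There is a maximizer $\hat P_m$ that is a measurable function of
$(\Y_1,\dots,\Y_m)$.
\end{theorem}

\begin{proof}
List as $F_1,F_2,\dots$ the closed balls of $\PQ$ with rational radii and centers in
a countable dense set. Put $K_0=\PQ$. If $K_{j-1}\cap F_j$ contains a maximizer,
\emph{accept} $j$ and put $K_j=K_{j-1}\cap F_j$; otherwise put $K_j=K_{j-1}$. The
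maximum of $\Lk_m$ over a fixed closed set is a countable supremum, and $K_{j-1}$
has finitely many possible values. Hence, by induction, the acceptance of $j$ is a
measurable event. By compactness $\bigcap_jK_j$ contains a maximizer $\hat P_m$, and
$\hat P_m\in F_j$ exactly when $j$ is accepted. Since the $F_j$ separate points and
generate the Borel sets, $\hat P_m$ is uniquely determined and measurable.
\end{proof}

We turn to consistency. Almost surely $p_{i,P_0}(\Y_i)>0$ for all $i$, and we work
on this event. Represent subject $i$ by the function
\[
Z_i=\frac{f_i(\Y_i;\cdot)}{p_{i,P_0}(\Y_i)}\in C_+(Q).
\]
It is a measurable function of $\Y_i$, because $C(Q)$ is separable and
$\|Z_i-\xi\|$ is a supremum over a countable dense subset of $Q$. Let $\lambda_m$ be
the empirical distribution of $Z_1,\dots,Z_m$ and $\bar\lambda_m$ the average of
their laws. We measure the error of $P$, and the error of the histogram of the
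$Z_i$, by
\[
\Delta_m(P)=\frac1m\sum_{i=1}^m\int
\frac{(p_{i,P}-p_{i,P_0})^2}{p_{i,P}+p_{i,P_0}}\,d\mu^{n_i},
\qquad
R_m(\epsilon)=\sum_j\big(\bar\lambda_m(C_j^\epsilon)-\lambda_m(C_j^\epsilon)\big)^+,
\]
where $0/0=0$.

\begin{lemma}\label{lem:key}
For arbitrary designs and every $\epsilon>0$, every maximizer satisfies
$\frac14\Delta_m(\hat P_m)\le\epsilon+R_m(\epsilon)$.
\end{lemma}

\begin{proof}
For each $P\in\PQ$, the function $w_P(\xi)=(1+\int\xi\,dP)^{-1}$ maps $C_+(Q)$ into
$[0,1]$ and is $1$-Lipschitz. Since $p_{i,P}$ is affine in $P$ and $\hat P_m$ is a
maximizer,
\[
\prod_{i=1}^m2\big(1-w_{\hat P_m}(Z_i)\big)
=\frac{\Lk_m(\hat P_m)}{\Lk_m(\frac12\hat P_m+\frac12P_0)}\ge1 .
\]
The arithmetic mean of the factors is therefore at least $1$, that is,
\begin{equation}\label{eq:sample}
\int w_{\hat P_m}\,d\lambda_m\le\tfrac12 .
\end{equation}
With $a=p_{i,P}$ and $b=p_{i,P_0}$ we have
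$E\,w_P(Z_i)=\int\frac{b^2}{a+b}\,d\mu^{n_i}$ and
$\frac{4b^2}{a+b}=3b-a+\frac{(a-b)^2}{a+b}$. Hence, for every $P$,
\begin{equation}\label{eq:mean}
\int w_P\,d\bar\lambda_m=\tfrac12+\tfrac14\Delta_m(P).
\end{equation}
Finally, let $c_j\in[0,1]$ be the infimum of $w_P$ on $C_j^\epsilon$. Then
$c_j\le w_P\le c_j+\epsilon$ on that cell, so for every $P$,
\begin{equation}\label{eq:round}
\int w_P\,d\bar\lambda_m-\int w_P\,d\lambda_m
\le\epsilon+\sum_jc_j\big(\bar\lambda_m(C_j^\epsilon)-\lambda_m(C_j^\epsilon)\big)
\le\epsilon+R_m(\epsilon).
\end{equation}
Take $P=\hat P_m$ and combine \eqref{eq:sample}--\eqref{eq:round}.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $f_i$ does not depend on $i$ and that $P_0$ is identifiable. Then, with
probability one, $\rho(\hat P_m,P_0)\to0$ for every choice of the maximizers
$\hat P_m$.
\end{theorem}

\begin{proof}
Here $\bar\lambda_m=\lambda$ and $\Delta_m=\Delta$ do not depend on $m$. The $j$th
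term of $R_m(\epsilon)$ tends to $0$ almost surely, because relative frequencies
converge to probabilities. It is at most $\lambda(C_j^\epsilon)$, and these bounds
sum to $1$. So almost surely $R_m(\epsilon)\to0$ for all rational $\epsilon>0$, and
Lemma \ref{lem:key} gives $\Delta(\hat P_m)\to0$. The function $\Delta$ is
continuous, by \eqref{eq:mean} and bounded convergence, and it vanishes only at
$P_0$, by identifiability. Thus $P_0$ is the only limit point of $(\hat P_m)$ in the
compact space $\PQ$.
\end{proof}

For a measurable choice of $\hat P_m$, convergence in probability follows. The proof
used neither the form of $f_i$ nor any structure on the sample space. It therefore
also covers i.i.d.\ random designs that are independent of the parameters and
errors, as in \cite{CL}, if the design is counted as part of the observation.

\section{Consistency for Subject-Dependent Designs}\label{sec:5}

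When the designs form an arbitrary sequence, we require the following assumptions.
\begin{itemize}
\item[\textbf{A1.}] \textbf{(Tightness)} For each $\delta>0$ there is a compact
$K\subset C_+(Q)$ with $\bar\lambda_m(K)\ge1-\delta$ for all $m$.
\item[\textbf{A2.}] \textbf{(Identifiability on average)}
$\liminf_{m\to\infty}\Delta_m(P)>0$ for each $P\neq P_0$.
\end{itemize}
Every probability measure on a complete separable metric space is tight, so
\textbf{A1} is automatic if there are finitely many designs. If each of these is
used by a set of subjects of positive lower density, then \textbf{A2} is just
identifiability. In particular, the next theorem contains Theorem \ref{thm:main}.

\begin{theorem}\label{thm:het}
Under \textbf{A1} and \textbf{A2}, with probability one, $\rho(\hat P_m,P_0)\to0$
for every choice of the maximizers $\hat P_m$.
\end{theorem}

\begin{proof}
Take $\delta$ and $K$ as in \textbf{A1}. For some $J$, the open balls of radius
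$\epsilon/2$ about $\xi_1,\dots,\xi_J$ cover $K$, and so do the first $J$ cells.
Hence
\[
R_m(\epsilon)\le\delta+\sum_{j\le J}
|\bar\lambda_m(C_j^\epsilon)-\lambda_m(C_j^\epsilon)| .
\]
The sum tends to $0$ almost surely, by the strong law for independent, uniformly
bounded variables. Letting $\delta$ and $\epsilon$ run through the positive
rationals, we obtain from Lemma \ref{lem:key} that $\Delta_m(\hat P_m)\to0$ almost
surely.

On this event, suppose that $\hat P_m\to P$ along a subsequence. Along it the
$1$-Lipschitz functions $w_{\hat P_m}$ converge to $w_P$ pointwise, hence uniformly
on $K$, and \eqref{eq:mean} gives
$\limsup|\Delta_m(P)-\Delta_m(\hat P_m)|\le4\delta$. Since $\delta$ is arbitrary,
$\Delta_m(P)\to0$ along the subsequence, and $P=P_0$ by \textbf{A2}. The compactness
of $\PQ$ completes the proof.
\end{proof}

The following examples show that neither assumption can be omitted. In both,
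$n_i=1$, the errors are standard normal, $Q$ embeds in the positive quadrant of the
plane, and the outputs are continuous in $q$ with values in $[-1,1]$. All likelihood
ratios of subject $i$ are then at most $\exp(2|Y_{1,i}|+\frac12)$, so
\eqref{eq:KW} holds. In both, every single subject identifies $P_0$. Thus all the
stated hypotheses of \cite[Theorem 2]{ALR} are satisfied.

\begin{example}[Fading inputs]\label{ex:1}
Let $Q=\{1,2\}$ and $y_{1,i}(q)=q\,u_{0,i}$ with $u_{0,i}=2^{-i}$. The mean of any
$Y_{1,i}$ determines $P$. Assumption \textbf{A1} holds by the bound above, since
$C(Q)=\mathbb{R}^2$. Under the point masses $\delta_1$ and $\delta_2$, the first $m$
observations are Gaussian vectors with identity covariance whose means are less than
$1$ apart. The two laws are therefore within $1/2$ of each other in total variation.
So the probability that $\hat P_m(\{1\})>1/2$ cannot tend to $1$ under $\delta_1$
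and to $0$ under $\delta_2$. Consistency fails for at least one of these two choices
of $P_0$, and the same is true of any other estimator.
\end{example}

\begin{example}[Overfitting]\label{ex:2}
Let $Q$ consist of the Cantor set $S=\{-1,1\}^{\mathbb{N}}$ and an isolated point
$o$, and let $P_0=\delta_o$. With input $u_{0,i}=i$, let $y_{1,i}(o)=0$ and let
$y_{1,i}(q)$ be the $i$th coordinate of $q\in S$. Replacing $P_0$ by $P$ lowers the
probability that $|Y_{1,i}|\le1$ by $cP(S)$, where $c>0$ is an absolute constant. By
the Cauchy--Schwarz inequality $\Delta_m(P)\ge2c^2P(S)^2$, so \textbf{A2} holds.
Comparing $\hat P_m$ with a point mass whose coordinates are the signs of the
observations gives
\[
\sum_{i=1}^m\big(|Y_{1,i}|-\tfrac12\big)
\le\log\frac{\Lk_m(\hat P_m)}{\Lk_m(P_0)}
\le\sum_{i=1}^m\log\big(1+\hat P_m(S)e^{|Y_{1,i}|}\big)
\le\hat P_m(S)\sum_{i=1}^me^{|Y_{1,i}|}.
\]
Since $E|Y_{1,i}|=\sqrt{2/\pi}>\frac12$, the strong law yields
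$\liminf\hat P_m(S)>0$ almost surely. As $S$ is closed and $P_0(S)=0$, the estimator
does not converge to $P_0$.
\end{example}

\section{Convergence of the Finite Dimensional Approximations}\label{sec:6}

We return to the setting of Theorem \ref{thm:main} and write $f=f_i$. In
computations, $f$ is replaced by a function $f^N$ obtained from a Galerkin scheme,
which gives a likelihood $\Lk_m^N$. This is maximized over the simplex
$\mathcal{P}_M(Q)$ of probability measures on the first $M$ points of a dense
sequence in $Q$. We allow real weights, so that the simplex is compact, and denote
any maximizer by $\hat P_{m,M}^N$.

For fixed data, \cite[Theorem 3]{ALR} states that a subsequence of the
$\hat P_{m,M}^N$ converges to a maximizer of $\Lk_m$ as $M,N\to\infty$. This follows
by passing to the limit in $\Lk_m^N(\hat P_{m,M}^N)\ge\Lk_m^N(P_M)$, where
$P_M\in\mathcal{P}_M(Q)$ tends to an arbitrary $P$, and needs no simplification. The
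Lipschitz property of $w_P$ allows $m$ to grow at the same time, at any relative
rate.

\begin{theorem}\label{thm:approx}
In addition to the hypotheses of Theorem \ref{thm:main}, assume that $f^N(\vv;\q)$
is positive, continuous in $\q$ and measurable in $\vv$, and that
$\|f^N(\vv;\cdot)-f(\vv;\cdot)\|\to0$ for each $\vv$. Then, with probability one,
$\rho(\hat P_{m,M}^N,P_0)\to0$ as $\min(m,M,N)\to\infty$.
\end{theorem}

\begin{proof}
Let $P_{0,M}\in\mathcal{P}_M(Q)$ be the image of $P_0$ under the map to the nearest
node, with ties broken by index. Then $P_{0,M}\to P_0$. Put
\[
Z_i^{M,N}=\frac{f^N(\Y_i;\cdot)}{\int f^N(\Y_i;\q)\,dP_{0,M}(\q)},\qquad
T_{i,r}=\sup_{M,N\ge r}\min\big(1,\|Z_i^{M,N}-Z_i\|\big).
\]
For each $r$ the $T_{i,r}$ are i.i.d., and $E\,T_{1,r}\to0$ as $r\to\infty$ by
bounded convergence. Write $\hat P=\hat P_{m,M}^N$. Comparing $\hat P$ with
$\frac12\hat P+\frac12P_{0,M}\in\mathcal{P}_M(Q)$, exactly as for
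\eqref{eq:sample}, gives $\frac1m\sum_iw_{\hat P}(Z_i^{M,N})\le\frac12$. For
$M,N\ge r$ we have $w_{\hat P}(Z_i)\le w_{\hat P}(Z_i^{M,N})+T_{i,r}$, so
\eqref{eq:mean} and \eqref{eq:round} give
\[
\tfrac14\Delta(\hat P_{m,M}^N)\le\epsilon+R_m(\epsilon)+\frac1m\sum_{i=1}^mT_{i,r}.
\]
The right side does not involve $M$ or $N$ and tends almost surely to
$\epsilon+E\,T_{1,r}$. Taking $\epsilon=1/r$ and letting $r\to\infty$ shows that
$\Delta(\hat P_{m,M}^N)\to0$, and we conclude as in Theorem \ref{thm:main}.
\end{proof}

\section{Application to the Transdermal Transport of Alcohol}\label{sec:7}

Different drinking episodes have different inputs, so the relevant result for
\eqref{eq:pde} is Theorem \ref{thm:het}. Its assumptions follow from a condition on
the designs themselves.

\begin{corollary}\label{cor:compact}
Let $\mu$ be Lebesgue measure, and let all designs lie in a compact metric space
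$\Theta$. Suppose that the number of observations is locally constant on $\Theta$
and that the output vector $\bm{y}_\theta(\q)$ is continuous in $(\theta,\q)$. If
$P_0$ is identifiable under each design $\theta\in\Theta$, then
$\rho(\hat P_m,P_0)\to0$ almost surely.
\end{corollary}

\begin{proof}
Use a single parameter $\q\sim P_0$ and a single sequence of errors to generate an
observation under every design $\theta$. Let $Z_\theta\in C_+(Q)$ be the
corresponding likelihood ratio. If $\theta_k\to\theta$, the numerators converge
uniformly on $Q$, by joint continuity and compactness. The denominators then
converge as well, to an almost surely positive limit. So $Z_{\theta_k}\to Z_\theta$
almost surely, and the laws of the $Z_\theta$ form a weakly compact set. By
Prohorov's theorem \cite{Dudley}, a weakly compact set of laws on a complete
separable metric space is uniformly tight, which gives \textbf{A1}. For $P\ne P_0$,
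the function $\theta\mapsto4E\,w_P(Z_\theta)-2$ is continuous, and it is positive by
\eqref{eq:mean} and identifiability. Its minimum is a positive lower bound for every
$\Delta_m(P)$, which gives \textbf{A2}.
\end{proof}

With inputs held constant between sampling times, the output of \eqref{eq:pde} is a
convolution, $y_{k,i}(\q)=\sum_{l=0}^{k-1}\kappa_{k-l}(\q)u_{l,i}$. Its coefficients
are continuous in $\q$ in the abstract parabolic setting of
\cite[Sections 6--7]{ALR}. Corollary \ref{cor:compact} therefore applies to episodes
of bounded length whose input vectors lie in a compact set of identifying inputs.
Example \ref{ex:1} shows what can happen when the inputs approach zero, an input
that identifies nothing.

\section{Discussion and Concluding Remarks}\label{sec:8}

The proof of Theorem \ref{thm:main} consists of the inequality between arithmetic
and geometric means, an algebraic identity, and the rounding estimate
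\eqref{eq:round}. Uniformity in $P$, which is the main task in the earlier proofs,
is immediate here because $R_m(\epsilon)$ does not involve $P$. The only
probabilistic limit theorem used is the convergence of relative frequencies, and the
topology of $\PQ$ enters the consistency proof only in its last step. Since Lemma
\ref{lem:key} holds for each sample and for arbitrary designs, the same estimate
also handles varying inputs and numerical approximation.

As in \cite{ALR}, identifiability is a hypothesis, and we have not verified it for
particular inputs to \eqref{eq:pde}. Assumptions \textbf{A1} and \textbf{A2} cannot
be dropped, but we do not claim that they are necessary in every instance. Nor do we
obtain rates of convergence, for which the entropy methods of \cite{Patilea,vdG} are
better suited.

\end{document}
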